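# RatioProp: The Optimal Price of Latency in Split Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous split learning hides communication latency by updating each block from stale activations. Chen, Luo and Liu recently proposed that the cost of this staleness depends only on the cross-block Hessian. We settle when this is true by determining the optimal wall-clock time for reaching an $\varepsilon$-stationary point of a nonconvex split network with round-trip latency $\tau$. If activations are sent exactly, the claim fails for every protocol: latency costs order $\tau/\varepsilon^2$ even when all cross-block Hessians vanish. If activations carry Gaussian noise, as in many privacy defenses, the claim becomes true to leading order. We propose RatioProp, in which each stage multiplies the incoming gradient by a locally computed likelihood ratio. It needs no weight stashing, and it reduces the cost of latency to order $\tau(H/\varepsilon^2+1/\varepsilon)$, where $H$ bounds the cross-block Hessian. Our lower bounds allow randomized protocols with unrestricted messages. They match the upper bounds up to a constant for exact activations, and up to the square root of a logarithm for noisy ones.

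## 1 Introduction

Split learning (Gupta and Raskar, 2018) places consecutive blocks of a network on different machines, which exchange activations and their gradients. The activations are often perturbed to protect the data (Du et al., 2023). With $n\ge2$ stages, a sample $\zeta$ and independent standard Gaussian vectors $\xi_l$, the training problem is

$$
\min_{\theta}\;F(\theta)=\mathbb E\,f_n(z_{n-1},\theta_n;\zeta),\qquad z_l=f_l(z_{l-1},\theta_l;\zeta)+\sigma_l\xi_l\quad(1\le l<n),\tag{1}
$$

where $z_0$ is empty. We call the cuts *clean* if all $\sigma_l=0$, and *noisy* otherwise.

Let a round trip take $\tau$ times as long as processing one micro-batch. Asynchrony keeps the machines busy during this time. However, the standard guarantee for delayed gradients still contains the term $\tau L\Delta/\varepsilon^2$, where $L$ is the smoothness and $\Delta$ the initial gap (Stich and Karimireddy, 2020). This is one round trip for each step of gradient descent.

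Chen, Luo and Liu (2026) suggest a way around this term. Their method, CommuteProp, combines a block's current weights with stale signals from the other blocks. Their Lemma 4.3 bounds the resulting error by the cross-block Hessian alone, which they argue is small.

That lemma does not hold as stated. Its proof identifies the computed gradient with the gradient at a *mixed state*, in which the block's own weights are fresh and the others are stale. But the incoming activation gradient was itself produced by the block's old weights. For example, let the client output $\theta\in\mathbb R$ and let a frozen server compute $\sqrt{1+z^2}$. There is no cross-block Hessian, yet the client uses $F'(\theta^{k-\tau})$ in place of $F'(\theta^k)$.

The underlying question remains: **can any protocol make the price of latency depend only on the coupling between blocks?** We show that the optimal times are as follows.

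| Cuts | Time to reach $\lVert\nabla F\rVert\le\varepsilon$ | Optimal up to |
|---|---|---|
| Clean | $\dfrac{GL\Delta}{\varepsilon^3}+\tau\,\dfrac{A\Delta}{\varepsilon^2}$ | a constant |
| Noisy | $\dfrac{GL\Delta}{\varepsilon^3}+\tau\left(\dfrac{H\Delta}{\varepsilon^2}+\dfrac{\Delta}{r\varepsilon}\right)$ | $O\big(\sqrt{\log(\tau/\varepsilon)}\big)$ |

Here $G$ bounds the sample gradients and $H$ the cross-block Hessian. The constant $A$ is the curvature transmitted through the cuts, and it can equal $L$ while $H=0$. The radius $r$ measures how far the weights can move before the activations shift by one noise standard deviation.

Our contributions are: (1) RatioProp, which computes exactly unbiased mixed-state gradients without exchanging or stashing weights; (2) the two time bounds above, together with a dimension-free Frobenius bound on the cross-block Hessian under noisy cuts; (3) lower bounds for all protocols, which show that noise changes the exponent of $1/\varepsilon$ in the price of latency and that the cross-block term cannot be removed.

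## 2 Related Works

**Asynchronous Pipelines.** PipeDream (Harlap et al., 2018) stores old weights so that forward and backward passes agree, and Ilin and Richtárik (2026) analyze a randomized proxy for it. PipeMare (Yang et al., 2021), basis rotation (Jung et al., 2026) and FRESCO (Lee and Lee, 2026) reduce the effect of stale or inconsistent weights. When the optimizer sees only slowly arriving gradients, the term $\tau L\Delta/\varepsilon^2$ is unavoidable (Tyurin and Richtárik, 2023). We avoid it by using a stage's ability to re-evaluate its own block.

**Decoupled Methods.** Zindari et al. (2025) and Luo et al. (2026) obtain communication bounds governed by the coupling between players. There each player can evaluate its partial gradient at a mixed state. A stage of a split network has no such oracle.

**Importance Weighting.** Reweighting an old pathwise gradient is due to Heess et al. (2015) and Sakaya and Klami (2017). The closest theory is ReSQue (Carmon et al., 2023), which reweights gradients at Gaussian perturbations of the whole parameter vector to parallelize convex optimization. Our variance reduction is STORM (Cutkosky and Orabona, 2019), which Yuan et al. (2020) combine with importance weights for policy gradients; see also Montenegro et al. (2025). To our knowledge, the stage-by-stage use of these weights in a pipeline and the resulting latency bounds are new.

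**Lower Bounds.** Our hard instances draw on the chain functions of Carmon et al. (2020), their division between machines by Arjevani and Shamir (2015), and pointer chasing (Nisan and Wigderson, 1993). A new construction is needed because the whole chain must pass through a narrow noisy cut. The latency-free term $\varepsilon^{-3}$ has the form found by Arjevani et al. (2023). We prove it in our model for completeness; our contribution concerns the terms that multiply $\tau$.

## 3 Methodology

### 3.1 Reweighting a Stale Record

We suppress $\zeta$ in the arguments of $f_l$. A forward pass leaves a *record* $z=(\zeta,z_1,\dots,z_{n-1})$, whose law under weights $\theta$ is denoted $P_\theta$. Backpropagating through any record with any weights $\theta$ gives block $l$ the vector

$$
\gamma_l(z,\theta)=\partial_\theta f_l(z_{l-1},\theta_l)^\top\,\partial_zf_{l+1}(z_l,\theta_{l+1})^\top\cdots\partial_zf_n(z_{n-1},\theta_n)^\top .
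$$

It depends only on the record and on $\theta_l,\dots,\theta_n$. We write $\gamma=(\gamma_1,\dots,\gamma_n)$.

A pipeline without stashing evaluates $\gamma$ at current weights, on a record drawn under old weights $\bar\theta$. Its only error is therefore that the record has the wrong law. With noisy cuts this can be corrected. Put $p_n=1$ and, for $l<n$,

$$
p_l(\vartheta)=\exp\left(-\frac{\|z_l-f_l(z_{l-1},\vartheta)\|^2}{2\sigma_l^2}\right).
$$

A stage without parameters may have $\sigma_l=0$, and for it we set $p_l=1$. Then

$$
W_\theta:=\frac{dP_\theta}{dP_{\bar\theta}}(z)=\prod_l\frac{p_l(\theta_l)}{p_l(\bar\theta_l)}.\tag{2}
$$

Stage $l$ can compute the $l$-th factor by itself. Since backpropagation is linear in the incoming gradient, the factors accumulate along the backward pass.

### 3.2 RatioProp Framework

Let $\theta_l^k$ be the weights of stage $l$ after $k$ updates, with $\theta^k=0$ for $k\le0$. Micro-batch $k$ uses a fresh sample and fresh noise. It passes stage $l$ forward under $\bar\theta_l^k=\theta_l^{k-\tau_l}$ and backward under $\theta_l^k$, where $\tau=\tau_1>\dots>\tau_n=0$. The map $\operatorname{clip}$ projects each block onto the ball of radius $\varepsilon$.

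> **Algorithm 1: RatioProp at stage $l$**
>
> **Require:** step size $\eta$ and momentum weight $\alpha$. Let $v^{-1}$ be the average of $\lceil1/\alpha\rceil$ ordinary sample gradients at $\theta=0$.
>
> **Forward task for micro-batch $k$**
> 1. Receive $(z_{l-1},\pi_{l-1})$, where $\pi_0=1$.
> 2. If $l<n$, send $z_l=f_l(z_{l-1},\bar\theta_l^k)+\sigma_l\xi_l$ and $\pi_l=\pi_{l-1}\,p_l(\bar\theta_l^{k-1})/p_l(\bar\theta_l^k)$.
> 3. Queue the input, the output, and the scalars $\pi_{l-1}$ and $p_l(\bar\theta_l^k)$.
>
> **Backward task for micro-batch $k$**
>
> 4. Receive $(g,g')$, where $g=g'=1$ if $l=n$.
> 5. Set $g\leftarrow g\,p_l(\theta_l^k)/p_l(\bar\theta_l^k)$ and $g'\leftarrow g'\,p_l(\theta_l^{k-1})/p_l(\bar\theta_l^k)$.
> 6. If $l>1$, send $\partial_zf_l(z_{l-1},\theta_l^k)^\top g$ and $\partial_zf_l(z_{l-1},\theta_l^{k-1})^\top g'$.
> 7. Set $\hat g_l^k=\partial_\theta f_l(z_{l-1},\theta_l^k)^\top g$ and $\check g_l^k=\pi_{l-1}\,\partial_\theta f_l(z_{l-1},\theta_l^{k-1})^\top g'$.
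> 8. Set $v_l^k=\hat g_l^k+(1-\alpha)(v_l^{k-1}-\check g_l^k)$ and $\theta_l^{k+1}=\theta_l^k-\eta\operatorname{clip}(v_l^k)$.
>
> **Output:** $\theta^{k}$ for a common index $k$, drawn in advance uniformly from $\{0,\dots,K-1\}$.

Line 5 is the staleness correction. The quantities $g'$ and $\pi_l$ serve only for variance reduction. Each task uses the stage's current weights and their predecessor, and the predecessor can be recovered from $v_l$. No old weights are queued.

For clean cuts we use the *unweighted variant*. It sets all $p_l=1$, forwards each sample under both $\bar\theta^k$ and $\bar\theta^{k-1}$, and computes $g'$ and $\check g$ on the second record. This is a CommuteProp-type update with STORM.

### 3.3 Schedule and Time Model

Time passes in ticks. What a stage learns in tick $t$ can be used across the link between stages $l$ and $l+1$ from tick $t+t_l$ onward, where $t_l\ge1$ is an integer. Set $\tau_l=2\sum_{j\ge l}t_j$.

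Stage $l$ accesses the network only through *evaluations*. It names an input, a weight vector and an index in an i.i.d. sequence of samples, and receives the value and Jacobian of $f_l$. A stage makes at most four evaluations per tick. A *protocol* is otherwise unrestricted: it may reuse samples, share randomness, compute without limit and send messages of any size. It *succeeds* if its output satisfies $\|\nabla F\|\le\varepsilon$ with probability at least $9/10$.

In RatioProp, stage $l$ runs the forward task of micro-batch $k$ in tick $k+(\tau-\tau_l)/2$ and its backward task in tick $k+(\tau+\tau_l)/2$. Within a tick the forward task comes first. Each task takes two evaluations, so the total time, including initialization, is at most $\lceil1/\alpha\rceil+K+2\tau$.

## 4 Convergence Analysis

### 4.1 Preliminary

Throughout, $C$ and $c$ denote positive universal constants.

**Assumption 4.1 (Bounded Gradients and Local Smoothness).** The maps $f_l$ and $F$ are twice continuously differentiable, $\nabla F(\theta)=\mathbb E_{P_\theta}\gamma(z,\theta)$, and $F(0)-\inf F\le\Delta$. For every record $z$, the map $\gamma_l(z,\cdot)$ is bounded by $G_l$ and is $L_l$-Lipschitz, where $\sum_lG_l^2\le G^2$ and $\sum_lL_l^2\le L^2$.

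**Assumption 4.2 (Noisy Cuts).** For $l<n$, the map $f_l$ is $(\sigma_l/r_l)$-Lipschitz in $\theta_l$, where $\sum_lr_l^{-2}\le r^{-2}$ and $G/r\le L$. A stage without parameters has $r_l=\infty$. For $j<l$ we have $\|\nabla^2_{lj}F\|\le H_{lj}$ everywhere, and the strictly lower triangular matrix $(H_{lj})$ has spectral norm at most $H$.

**Assumption 4.3 (Clean Cuts).** All $\sigma_l=0$, so the record is a function $z(\zeta,\bar\theta)$. For all $\zeta$ and $\theta$, the map $\bar\theta\mapsto\gamma(z(\zeta,\bar\theta),\theta)$ is $L$-Lipschitz. Its mean over $\zeta$ is $A$-Lipschitz.

The $H_{lj}$ are the cross-block constants of Chen et al. (2026). The condition $G/r\le L$ can always be met by enlarging $L$. The constant $A$ counts all curvature that acts through the record, including the effect of a block's old weights on its own incoming gradient.

### 4.2 Asynchronous Error Analysis

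Define the mixed state $\theta^{k,l}=(\bar\theta_1^k,\dots,\bar\theta_{l-1}^k,\theta_l^k,\dots,\theta_n^k)$. Let $\mathbb E_k$ denote expectation conditional on the initialization and all micro-batches before $k$. The proofs for this subsection are in Appendix A.

**Lemma 4.4 (Exact Mixed-State Gradients).** Under Assumptions 4.1 and 4.2, RatioProp satisfies

$$
\mathbb E_k\,\hat g_l^k=\nabla_lF(\theta^{k,l}),\qquad \mathbb E_k\,\check g_l^k=\nabla_lF(\theta^{k-1,l}),\qquad \|\mathbb E_k\,\hat g^k-\nabla F(\theta^k)\|\le H\|\theta^k-\bar\theta^k\|.
$$

The bias thus involves only the cross-block Hessian. The variance stays bounded as long as each block moves by about $r$ per round trip. This distance does not shrink with $\varepsilon$, whereas a gradient step has length about $\varepsilon/L$.

**Theorem 4.5 (Noisy Cuts).** Let Assumptions 4.1 and 4.2 hold, and let $\varepsilon\le G$ and $U\ge1$. With suitable $\alpha,\eta,K$, RatioProp succeeds in time

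$$
Ce^{3U^2}\left(\frac{GL\Delta}{\varepsilon^3}+\frac{G^2}{\varepsilon^2}\right)+C\tau\left(1+\frac{H\Delta}{\varepsilon^2}+\frac{\Delta}{Ur\varepsilon}\right).
$$

If the range of each $f_l$, $l<n$, has diameter at most $\mu_l\sigma_l$ with $\sum_l\mu_l^2\le U^2$, then the term $\Delta/(Ur\varepsilon)$ can be deleted.

Taking $U=1$ gives the rate in the introduction. The diameter condition is the usual one that makes a Gaussian cut locally differentially private. For such cuts, latency costs $O(1)$ round trips plus a term proportional to $H$.

**Theorem 4.6 (Clean Cuts).** Let Assumptions 4.1 and 4.3 hold, and let $\varepsilon\le G$. With suitable $\alpha,\eta,K$, the unweighted variant succeeds in time

$$
C\left(\frac{GL\Delta}{\varepsilon^3}+\frac{G^2}{\varepsilon^2}\right)+C\tau\left(1+\frac{A\Delta}{\varepsilon^2}\right).
$$

Chen et al. (2026) also ask how to keep the cross-block Hessian bounded in networks without residual connections. Noise at the cuts does this for any architecture.

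**Proposition 4.7 (Cross-Block Hessian Bound).** Under Assumptions 4.1 and 4.2, for every $\theta$ and $l$,

$$
\sum_{j<l}r_j^2\,\|\nabla^2_{lj}F(\theta)\|_{\mathrm F}^2\le G_l^2 .
$$

In particular, one may always take $H\le G/r$.

### 4.3 Lower Bounds

**Theorem 4.8 (Optimality).** Fix positive $G,L,\Delta,r,A$ with $G/r\le L$ and $A\le\min\{L,G^2/\Delta\}$. There is $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, all $n\ge2$, and all link latencies with $\tau\le e^{1/\varepsilon}$. Put $\lambda=\sqrt{\log(\tau/\varepsilon)}$.

**(i)** Let $0\le H\le G^2/\Delta$ and $H'=\min\{H,G/(\lambda r)\}$. A protocol that succeeds on all networks satisfying Assumptions 4.1 and 4.2 needs time at least

$$
c\,\frac{GL\Delta}{\varepsilon^3}+c\,\tau\left(\frac{H'\Delta}{\varepsilon^2}+\frac{\Delta}{\lambda r\varepsilon}\right).
$$

**(ii)** A protocol that succeeds on all networks satisfying Assumptions 4.1 and 4.3 needs time at least

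$$
c\,\frac{GL\Delta}{\varepsilon^3}+c\,\tau\frac{A\Delta}{\varepsilon^2}.
$$

Part (ii) holds already for networks whose cross-block Hessians all vanish.

The proof is in Appendix B. Part (ii) matches Theorem 4.6. It also shows that no modification of CommuteProp can have a latency cost governed by $H$ on clean cuts. By Proposition 4.7 we may assume $H'\ge H/\lambda$, so part (i) matches Theorem 4.5 within a factor $O(\lambda)$.

The factor $\lambda$ in the last term of (i) cannot be removed. Suppose $\tau\ge\varepsilon^{-3}$ and take $U^2=\frac1{12}\log\tau$ in Theorem 4.5. Then $U\asymp\lambda$, and the first term is $O(\tau^{11/12}/\varepsilon)$, which is negligible. If also $H\le G/(\lambda r)$, the two bounds agree up to a universal constant.

## 5 Conclusion and Future Work

Whether the cross-block Hessian governs the price of latency depends on the cut. On clean cuts the price is set by the transmitted curvature $A$. On noisy cuts a scalar correction removes all staleness bias except the cross-block part. With uncoupled blocks, the latency that can be hidden at no loss in the order of the running time grows from about $1/\varepsilon$ to about $1/\varepsilon^2$.

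The noisy guarantee concerns the noisy objective (1), and very small noise inflates the first term through $L\ge G/r$. We have not determined the optimal time when $r$ is far below $G/L$, or when $H$ or $A$ exceeds $G^2/\Delta$. We report no experiments.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
- D. Chen, H. Luo, C. Liu. CommuteProp: Decoupled training for communication bound split LLM fine-tuning. arXiv:2610.05105, 2026.
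- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- M. Du et al. DP-Forward: Fine-tuning and inference on language models with differential privacy in forward pass. *CCS*, 2023.
- O. Gupta, R. Raskar. Distributed learning of deep neural network over multiple agents. *J. Netw. Comput. Appl.*, 2018.
- A. Harlap et al. PipeDream: Fast and efficient pipeline parallel DNN training. arXiv:1806.03377, 2018.
- N. Heess et al. Learning continuous control policies by stochastic value gradients. *NeurIPS*, 2015.
- I. Ilin, P. Richtárik. Demystifying pipeline parallelism: First theory for PipeDream. arXiv:2606.03498, 2026.
- H. Jung, S. Shin, N. Lee. Mitigating staleness in asynchronous pipeline parallelism via basis rotation. arXiv:2602.03515, 2026.
- D. Lee, N. Lee. FRESCO: A novel consistency control for asynchronous pipeline parallel training. arXiv:2611.11238, 2026.
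- R. Luo, A. Rodomanov, S. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
- A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178, 2025.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- J. Sakaya, A. Klami. Importance sampled stochastic optimization for variational inference. *UAI*, 2017.
- S. Stich, S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*, 2020.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- B. Yang et al. PipeMare: Asynchronous pipeline parallel DNN training. *MLSys*, 2021.
- H. Yuan, X. Lian, J. Liu, Y. Zhou. Stochastic recursive momentum for policy gradient methods. arXiv:2003.04302, 2020.
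- A. Zindari et al. Decoupled SGDA for games with intermittent strategy communication. arXiv:2501.14652, 2025.

## Appendix A. Proofs of the Upper Bounds

### A.1 The Weights

**Proof of Lemma 4.4.** By induction, the iterates $\theta^j$ with $j\le k$ depend only on the initialization and the micro-batches before $k$. Conditionally on these, the record of micro-batch $k$ has law $P_{\bar\theta^k}$. Unrolling lines 2 and 5–7 and using (2) with $\bar\theta=\bar\theta^k$ gives

$$
\hat g_l^k=W_{\theta^{k,l}}\,\gamma_l(z,\theta^k),\qquad \check g_l^k=W_{\theta^{k-1,l}}\,\gamma_l(z,\theta^{k-1}).\tag{3}
$$

Since $\gamma_l$ does not involve the blocks before $l$, we may replace its arguments $\theta^k$ and $\theta^{k-1}$ by the corresponding mixed states. Changing measure proves the two identities. Finally,

$$
\|\nabla_lF(\theta^{k,l})-\nabla_lF(\theta^k)\|\le\sum_{j<l}H_{lj}\|\theta_j^k-\bar\theta_j^k\|.
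$$

Taking the Euclidean norm over $l$ gives the last claim. ∎

Under $P_{\bar\theta}$, put $u_l=\big(f_l(z_{l-1},\theta_l)-f_l(z_{l-1},\bar\theta_l)\big)/\sigma_l$, with $u_l=0$ for a stage without parameters. Then

$$
W_\theta=W[u]:=\exp\sum_{l<n}\left(\langle\xi_l,u_l\rangle-\tfrac12\|u_l\|^2\right).
$$

**Lemma A.1.** Let $u,u'$ correspond to $\theta,\theta'$, and suppose that $\|u\|,\|u'\|\le U$ surely. Then

$$
\mathbb EW_\theta^2\le e^{U^2},\qquad \|W_\theta-W_{\theta'}\|_{L^2}\le(2+U)\,e^{3U^2/2}\,\|\theta-\theta'\|/r .
$$

*Proof.* Call $u$ predictable if $u_l$ depends only on $\zeta,\xi_1,\dots,\xi_{l-1}$. Integrating out the $\xi_l$ in reverse order shows that $\mathbb EW[u]=1$ for predictable $u$. Applying this to $qu$ with $q\ge1$ gives $\mathbb EW[u]^q\le e^{q(q-1)U^2/2}$ whenever $\|u\|\le U$. The case $q=2$ is the first claim.

Let $\delta=\|\theta-\theta'\|/r$, so that $\|u-u'\|\le\delta$, and let $Y=\langle\xi,u-u'\rangle$. The same identity gives $\mathbb Ee^{qY}\le e^{q^2\delta^2/2}$ for all real $q$. Hence $\mathbb P(|Y|>t)\le2e^{-t^2/2\delta^2}$ and $\|Y\|_{L^4}\le2\delta$. Along $u^t=u'+t(u-u')$,

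$$
\left|\tfrac{d}{dt}W[u^t]\right|=W[u^t]\,\big|Y-\langle u^t,u-u'\rangle\big|\le W[u^t]\,(|Y|+U\delta).
$$

Since $\|W[u^t]\|_{L^4}\le e^{3U^2/2}$, Hölder's inequality and integration over $t\in[0,1]$ give the second claim. ∎

**Smoothness of $F$.** Under Assumptions 4.1 and 4.2, take $\bar\theta=\theta$ and $\delta=\|\theta'-\theta\|/r$. Lemma A.1 gives $\mathbb E|W_{\theta'}-1|\le(e^{\delta^2}-1)^{1/2}$, so

$$
\|\nabla F(\theta')-\nabla F(\theta)\|\le G(e^{\delta^2}-1)^{1/2}+L\|\theta'-\theta\|.
$$

Letting $\theta'\to\theta$ shows that $\|\nabla^2F\|\le G/r+L\le2L$. Under Assumptions 4.1 and 4.3 the bound $2L$ is immediate.

**Proof of Proposition 4.7.** Fix $l$ and a direction $e=(e_j)_{j<l}$. Since $\gamma_l$ does not involve these blocks, $\nabla_lF(\theta+te)=\mathbb E_{P_\theta}[W_{\theta+te}\,\gamma_l(z,\theta)]$. By Lemma A.1 the difference quotients of $W$ at $t=0$ are bounded in $L^2$, so we may differentiate under the expectation:

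$$
\sum_{j<l}\nabla^2_{lj}F\,e_j=\mathbb E[\gamma_lY_e],\qquad Y_e=\sum_{j<l}\langle\xi_j,\partial_\theta f_j\,e_j\rangle/\sigma_j .
$$

The summands of $Y_e$ are martingale differences, so $\mathbb EY_e^2\le\sum_j\|e_j\|^2/r_j^2$.

Fix a coordinate $i$ of block $l$. Let $\rho_j$ be the $i$-th row of $\nabla^2_{lj}F$, and take $e_j=r_j^2\rho_j$. For $X=\sum_jr_j^2\|\rho_j\|^2$, Cauchy–Schwarz gives $X\le(\mathbb E\gamma_{l,i}^2)^{1/2}X^{1/2}$. Thus $X\le\mathbb E\gamma_{l,i}^2$, and summing over $i$ proves the bound. It follows that $H_{lj}=G_l/r_j$ is admissible, and this matrix has Frobenius norm at most $G/r$. ∎

### A.2 The Descent Argument

Put $D_k=\|\theta^k-\theta^{k-1}\|^2+\|\bar\theta^k-\bar\theta^{k-1}\|^2$. Let $\bar g^k=\mathbb E_k\hat g^k$ and $\bar g^{-1}=\nabla F(0)$.

**Lemma A.2.** Let $G_*\ge G\ge\varepsilon$ and $L_*\ge L$. Suppose that for all $k\ge0$,

$$
\mathbb E_k\check g^k=\bar g^{k-1},\quad \mathbb E_k\|\hat g^k\|^2\le G_*^2,\quad \mathbb E_k\|\hat g^k-\check g^k\|^2\le L_*^2D_k,\quad \|\bar g^k-\nabla F(\theta^k)\|\le B\|\theta^k-\bar\theta^k\|.
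$$

Then the algorithm succeeds provided that

$$
\alpha=\left(\frac{\varepsilon}{40G_*}\right)^2,\qquad \eta\le\min\left\{\frac{\sqrt\alpha}{8L_*},\frac1{4\tau B}\right\},\qquad K\ge\max\left\{\frac1\alpha,\frac{400\Delta}{\eta\varepsilon^2}\right\}.
$$

*Proof.* Write $s^k=\operatorname{clip}(v^k)$. With sums over $0\le k<K$, set

$$
S=\sum\mathbb E\|s^k\|^2,\qquad E=\sum\mathbb E\|v^k-\nabla F(\theta^k)\|^2 .
$$

Each block of $\bar\theta^k$ is a fixed shift, by at most $\tau$, of the same block of $\theta^k$. Therefore

$$
\sum\mathbb ED_k\le2\eta^2S,\qquad \sum\mathbb E\|\theta^k-\bar\theta^k\|^2\le\tau^2\eta^2S.\tag{4}
$$

The estimation error $e^k=v^k-\bar g^k$ satisfies

$$
e^k=(1-\alpha)e^{k-1}+\alpha(\hat g^k-\bar g^k)+(1-\alpha)(\hat g^k-\check g^k-\bar g^k+\bar g^{k-1}).
$$

The last two terms have conditional mean zero, so

$$
\mathbb E\|e^k\|^2\le(1-\alpha)\,\mathbb E\|e^{k-1}\|^2+2\alpha^2G_*^2+2L_*^2\,\mathbb ED_k .
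$$

Sum this over $k$, and use $\mathbb E\|e^{-1}\|^2\le\alpha G_*^2$, $\alpha K\ge1$ and (4). This gives $\sum\mathbb E\|e^k\|^2\le3\alpha G_*^2K+4L_*^2\eta^2S/\alpha$. Adding the bias yields

$$
E\le6\alpha G_*^2K+\left(\frac{8L_*^2\eta^2}{\alpha}+2B^2\tau^2\eta^2\right)S\le6\alpha G_*^2K+\frac S4 .\tag{5}
$$

Next, $F$ is $2L$-smooth, $\eta\le1/(4L)$ and $\langle v^k,s^k\rangle\ge\|s^k\|^2$. Hence

$$
F(\theta^{k+1})\le F(\theta^k)-\frac\eta4\|s^k\|^2+\frac\eta2\|v^k-\nabla F(\theta^k)\|^2,
$$

and so $S\le4\Delta/\eta+2E$. Together with (5), this gives

$$
S\le8\Delta/\eta+24\alpha G_*^2K,\qquad E\le2\Delta/\eta+12\alpha G_*^2K .
$$

Since $\operatorname{clip}$ is nonexpansive,

$$
\frac1K\sum\mathbb E\|\operatorname{clip}\nabla F(\theta^k)\|^2\le\frac{2(S+E)}K\le\frac{20\Delta}{\eta K}+72\alpha G_*^2\le\frac{\varepsilon^2}{10}.
$$

If $\|\nabla F\|>\varepsilon$, then $\|\operatorname{clip}\nabla F\|\ge\varepsilon$. Markov's inequality finishes the proof. ∎

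**Proof of Theorem 4.5.** Impose in addition $\eta\le Ur/(\tau\varepsilon)$. Each block of the two mixed states in (3) is at most $\tau$ updates away from the same block of $\bar\theta^k$, and each update has length at most $\eta\varepsilon$. Thus $\|u\|\le\tau\eta\varepsilon/r\le U$ for both states. Under the diameter condition, $\|u\|\le U$ holds without this restriction on $\eta$.

Lemma A.1 gives $\mathbb E_k\|\hat g^k\|^2\le e^{U^2}G^2$. Since $\|\theta^{k,l}-\theta^{k-1,l}\|^2\le D_k$, it also gives

$$
\big(\mathbb E_k\|\hat g_l^k-\check g_l^k\|^2\big)^{1/2}\le\left((2+U)e^{3U^2/2}\,\frac{G_l}{r}+e^{U^2/2}L_l\right)\sqrt{D_k}.
$$

Take the Euclidean norm over $l$, and use $G/r\le L$ and $3+U\le3e^{U^2/2}$. With Lemma 4.4, this shows that Lemma A.2 applies with

$$
G_*=e^{U^2/2}G,\qquad L_*=3e^{2U^2}L,\qquad B=H.
$$

The largest admissible step satisfies $1/\eta\le320G_*L_*/\varepsilon+4\tau H+\tau\varepsilon/(Ur)$, and the last summand is absent under the diameter condition. Substitute the smallest admissible $K$ into the time bound $\lceil1/\alpha\rceil+K+2\tau$. ∎

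**Proof of Theorem 4.6.** Here $\hat g^k=\gamma(z(\zeta,\bar\theta^k),\theta^k)$ and $\check g^k=\gamma(z(\zeta,\bar\theta^{k-1}),\theta^{k-1})$, with the same fresh $\zeta$. By Assumptions 4.1 and 4.3, Lemma A.2 applies with $G_*=G$, $L_*=2L$ and $B=A$. The time bound follows as before. ∎

## Appendix B. Proof of Theorem 4.8

The hard networks contain a chain of hidden keys $a_1,b_1,\dots,a_m,b_m$. Only the last stage can turn $a_k$ into $b_k$, and only the first stage can turn $b_k$ into $a_{k+1}$. A point with small gradient must reveal $b_m$. Notation introduced below is local to this appendix.

It suffices to prove each term of the theorem separately. We draw the keys at random and show that a protocol that is too fast outputs an $\varepsilon$-stationary point with probability at most $1/2$. It then fails on some fixed network.

For small $\varepsilon_0$, we may assume that the first and last stages together make $N\le\tau\varepsilon^{-4}$ evaluations, since otherwise the claimed bounds already hold. All chain lengths below satisfy $m\le\varepsilon^{-3}$.

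### B.1 The Chain

Let $d=\lceil400\log(\tau/\varepsilon)\rceil$, so that $\sqrt d\asymp\lambda$. A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. Greedy selection therefore gives at least $e^{d/8}$ unit vectors in $\{\pm d^{-1/2}\}^d$ with pairwise Euclidean distances at least $1$.

From these choose $m$ disjoint sets of equal size $M\ge e^{d/10}$. Draw $a_k$ and $b_k$ uniformly from the $k$-th set, all independently. A vector *hits* a key if their distance is less than $1/2$. A vector independent of a key hits it with probability at most $1/M$.

Fix smooth functions on $[0,\infty)$ with the following properties.

- $\ell(u)=u$ on $[0,2]$, $0\le\ell'\le1$, and $\ell$ is constant on $[3,\infty)$.
- $\beta=1$ on $[0,0.3]$ and $\beta=0$ on $[0.45,\infty)$.
- $\nu=0$ on $[0,0.2]$ and $\nu=\pi/2$ on $[0.3,\infty)$.
- $\psi$ is nondecreasing, constant near $0$, zero on $[0.45,\infty)$, and has $\psi'\ge1$ on $[0.2,0.3]$.

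In any dimension, put $\omega(v)=\int_0^{\|v\|}\ell$ and $\phi=\nabla\omega$. Then $\|\phi\|\le3$, $0\preceq\nabla\phi\preceq I$, and the second derivative of $\phi$ has operator norm at most $C$. For a unit vector $b$, define

$$
V(v,b)=\phi(v)-\nabla\phi(v)\,b .
$$

This equals $v-b$ if $\|v\|\le2$, and has norm at least $1$ otherwise. Hence $\|V(v,b)\|\ge\min\{\|v-b\|,1\}$.

The variables are $w=(x,q)\in\mathbb R^{2d}$ and $y=(y_1,\dots,y_m)\in\mathbb R^{md}$. With $u_k=\|y_k-b_k\|$, define

$$
\chi_k(y)=\sin^2\nu(u_k)\prod_{j<k}\cos^2\nu(u_j),\qquad R(y)=\sum_k\big(\omega(y_k)+\Lambda_3\psi(u_k)\big),
$$

$$
\Phi(w,y)=R(y)+\Lambda_2\omega(x)+\Lambda_1\omega(q)-\sum_k\chi_k(y)\Big(\Lambda_2\langle a_k,\phi(x)\rangle+\langle\phi(q),\phi(y_k)\rangle\Big),
$$

$$
\Psi(w)=-\Lambda_1\sum_k\beta(\|x-a_k\|)\,\langle b_k,\phi(q)\rangle,\qquad \Phi^\circ(y)=R(y)-\sum_k\chi_k(y)\langle b_k,\phi(y_k)\rangle .
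$$

Here $\Lambda_1=40$, and $\Lambda_2,\Lambda_3$ are large universal constants chosen in this order. The weights $\chi_k$ select the first block $y_k$ that is not yet near $b_k$. Then $\Phi$ pulls $x$ toward $a_k$, $\Psi$ pulls $q$ toward $b_k$, and $\Phi$ pulls $y_k$ toward $q$.

**Lemma B.1.**

(a) If functions $h_k$ and their first two derivatives are bounded by $1$, then $\sum_k\chi_kh_k$ and its first two derivatives are bounded by $C$.

(b) Each of $R,\Phi,\Phi^\circ$ vanishes at $0$, is at least $-Cm$, has gradient norm at most $C\sqrt m$, and has Hessian norm at most $C$. The function $\Psi$ and its first two derivatives are bounded by $C$.

(c) If $y_m$ does not hit $b_m$, then $\|\nabla(\Phi+\Psi)\|\ge1/5$ and $\|\nabla\Phi^\circ\|\ge1/5$.

*Proof.* (a) Move along a line in a unit direction with $y$-components $e_j$, and put $\nu_j=\nu(u_j)$. Then $|\dot\nu_j|\le C\|e_j\|$ and $|\ddot\nu_j|\le C\|e_j\|^2$.

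Consider the unit vector $\Omega=\bigotimes_j(\cos\nu_j,\sin\nu_j)$. Rotating different sets of factors by $\pi/2$ produces orthonormal vectors. Hence

$$
\|\dot\Omega\|^2=\sum_j\dot\nu_j^2\le C,\qquad \|\ddot\Omega\|^2\le\sum_j\ddot\nu_j^2+3\Big(\sum_j\dot\nu_j^2\Big)^2\le C .
$$

The $\chi_k$ are sums of squared entries of $\Omega$ over disjoint sets of coordinates. Thus $\sum_k\chi_k\le1$, and by Cauchy–Schwarz,

$$
\sum_k|\dot\chi_k|\le2\|\dot\Omega\|,\qquad \sum_k|\ddot\chi_k|\le2\|\dot\Omega\|^2+2\|\ddot\Omega\|.
$$

The product rule now gives (a).

(b) The function $R$ is a sum over separate blocks. The sums involving $\chi_k$ are covered by (a). The summands of $\Psi$ have disjoint supports.

(c) Suppose first that some $u_k\in[0.2,0.3]$. The term $\Lambda_3\psi(u_k)$ contributes a vector of norm at least $\Lambda_3$ to the gradient in $y_k$. By (a), the other terms contribute at most a constant independent of $\Lambda_3$. For large $\Lambda_3$, both gradients have norm at least $1$.

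Otherwise let $k$ be the first index with $u_k>0.3$, which exists because $u_m\ge1/2$. Near $y$ we have $\chi_k=1$ and $\chi_j=0$ for $j\ne k$. There are three cases for $\Phi+\Psi$.

- If $\|x-a_k\|\ge0.3$, the gradient in $x$ is $\Lambda_2V(x,a_k)+\nabla_x\Psi$. Its norm is at least $1$ for large $\Lambda_2$.
- If $\|x-a_k\|<0.3$ and $\|q-b_k\|\ge0.1$, the gradient in $q$ is $\Lambda_1V(q,b_k)-\nabla\phi(q)\phi(y_k)$. Its norm is at least $4-3=1$.
- If $\|q-b_k\|<0.1$, then $\phi(q)=q$, and the gradient in $y_k$ is
$$
V(y_k,b_k)+\Lambda_3\psi'(u_k)\frac{y_k-b_k}{u_k}+\nabla\phi(y_k)(b_k-q).
$$
The middle term is nonzero only if $u_k<1/2$, and it is then a positive multiple of $V(y_k,b_k)=y_k-b_k$. So the norm is at least $0.3-0.1$.

The last computation with $q=b_k$ handles $\Phi^\circ$. ∎

### B.2 The Networks

Let $\kappa=20\varepsilon$ and $m=\lfloor c_0\Delta/(\varepsilon s)\rfloor$, where the length scale $s$ is given in the table. The universal constants $C_2$ (large) and $c_0$ (small) are chosen last.

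| Network | Cuts | $s$ | Order of $m$ |
|---|---|---|---|
| I | clean | $C_2\varepsilon/A$ | $A\Delta/\varepsilon^2$ |
| I | noisy | $C_2r\sqrt d$ | $\Delta/(\lambda r\varepsilon)$ |
| II | noisy | $C_2\varepsilon/H'$ | $H'\Delta/\varepsilon^2$ |
| III | either | $G/L$ | $L\Delta/(G\varepsilon)$ |

Since $\lambda^2\le2/\varepsilon$, in rows 1, 2 and 4 we have $m\to\infty$ as $\varepsilon\to0$. If $H'=0$, or if $m=0$ in row 3, then the term $H'\Delta/\varepsilon^2$ is dominated by that of row 2 and needs no proof. We therefore assume $m\ge1$. In all rows,

$$
\varepsilon\sqrt m\le\sqrt{c_0\varepsilon\Delta/s}\le\sqrt{c_0}\,G.\tag{6}
$$

This uses $A,H\le G^2/\Delta$ in rows 1 and 3, and small $\varepsilon$ in rows 2 and 4. In each network below, Lemma B.1(b) gives $F(0)-\inf F\le C\varepsilon sm\le\Delta$. All stages have bounded first and second derivatives, so differentiation under the expectation is valid.

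In Networks I and II, the first stage has weights $\theta_1=s(w,y)$ and computes

$$
f_1=s\big(\Phi(w,y)/\sqrt m,\;w\big)\in\mathbb R^{1+2d}.
$$

This map is $C_1$-Lipschitz for a universal $C_1$. In the noisy case we take $\sigma_1=C_1r$, so that $r_1=r$. The middle stages are noiseless identities without parameters. The last stage receives $s(o,\tilde w)$, where $\tilde w=w+\varsigma\xi$ and $\varsigma=\sigma_1/s$.

**Network I.** The last stage has no parameters and computes $f_n=\kappa s\big(\sqrt m\,o+\Psi(\tilde w)\big)$. All cross-block Hessians vanish, and

$$
F=\kappa s\big(\Phi(w,y)+\mathbb E\Psi(w+\varsigma\xi)\big),\qquad \gamma_1=\kappa\big(\nabla\Phi(w,y)+(\nabla\Psi(\tilde w),0)\big).
$$

By (6), $\|\gamma_1\|\le G$. Moreover, $\gamma_1$ is $(C\varepsilon/s)$-Lipschitz both in the weights and in the record. This verifies Assumptions 4.1 and 4.3 in row 1. For small $\varepsilon$ it verifies Assumptions 4.1 and 4.2 in row 2.

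In both rows $\varsigma\sqrt d\le C_1/C_2$. Hence, unless $y_m$ hits $b_m$,

$$
\|\nabla F\|\ge\kappa\big(1/5-C\varsigma\sqrt d\big)>\varepsilon .
$$

**Network II.** The last stage has weights $\theta_n=sw'$. With $\varrho=1+3\varsigma\sqrt d$ and a large universal constant $\Lambda_4$, it computes

$$
f_n=\kappa s\left(\sqrt m\,o+\Psi(w')+\Lambda_4\varrho^2\,\omega\!\left(\frac{\tilde w-w'}{\varrho}\right)\right).
$$

Therefore

$$
F=\kappa s\big(\Phi(w,y)+\Psi(w')+\Lambda_4\bar\omega(w-w')\big),\qquad \bar\omega(v)=\varrho^2\,\mathbb E\,\omega\big((v+\varsigma\xi)/\varrho\big).
$$

The function $\bar\omega$ is even and convex. It is thus minimized at $0$ and does not increase the initial gap. If $\|v\|\le1$, Markov's inequality gives $\|v+\varsigma\xi\|\le2\varrho$ with probability at least $1/2$, so $\nabla^2\bar\omega(v)\succeq I/2$. By convexity, $\|\nabla\bar\omega(v)\|\ge\frac12\min\{\|v\|,1\}$ for all $v$.

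Suppose that $y_m$ does not hit $b_m$, and write $\nabla F=\kappa(g_w,g_y,g_{w'})$. If $\|g_{w'}\|\ge1$, then $\|\nabla F\|>\varepsilon$. Otherwise $\min\{\|w-w'\|,1\}\le C/\Lambda_4$, so $\|\nabla\Psi(w')-\nabla\Psi(w)\|\le1/10$ for large $\Lambda_4$. By Lemma B.1(c), the vector

$$
(g_w+g_{w'},\,g_y)=\nabla\Phi(w,y)+(\nabla\Psi(w'),0)
$$

has norm at least $1/10$. Hence $\|\nabla F\|\ge\kappa/(10\sqrt2)>\varepsilon$ in this case too.

It remains to check the assumptions. For every record, $\gamma_1$ and $\gamma_n$ have norm at most $C\varepsilon(\sqrt m+\varrho)$. Since $H'\le G/(\lambda r)$,

$$
\varepsilon\varrho=\varepsilon+3C_1r\sqrt d\,H'/C_2\le\varepsilon+CG/C_2 .
$$

Together with (6), this gives the required bound $G$. The Lipschitz constants of $\gamma_1$ and $\gamma_n$ in $\theta$, and the norm of $\nabla^2_{n1}F$, are at most $C\varepsilon/s\le H'/2$. Since $H'\le\min\{H,L\}$, Assumptions 4.1 and 4.2 hold.

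### B.3 Each Pair of Keys Costs a Round Trip

We show that on Networks I and II a successful protocol needs more than $(2m-1)\tau/2\ge m\tau/2$ ticks. By the table, this proves all the terms of Theorem 4.8 that contain $\tau$.

Let $\Phi_j$ be $\Phi$ with $u_k$ replaced by $1$ for all $k>j$. It depends only on the keys $b_1,\dots,b_j$ and $a_1,\dots,a_{j+1}$. It agrees with $\Phi$ near every point at which $y_k$ misses $b_k$ for all $k>j$.

Let $\Psi_j$ be the sum of the first $j$ terms of $\Psi$. It depends only on keys of index at most $j$. It agrees with $\Psi$ near every point at which $x$ hits no $a_k$ with $k>j$.

Divide time into epochs $e=0,1,2,\dots$ of $\tau/2$ ticks. What one end of the pipeline learns in an epoch reaches the other end only in a later epoch. Consider a modified run in which, during epoch $e$, evaluations are answered with $\Phi_{\lfloor e/2\rfloor}$ and $\Psi_{\lceil e/2\rceil}$ in place of $\Phi$ and $\Psi$.

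During epoch $e$ of this run, the first stage has received information only from those $\Psi_j$ with $j\le\lceil(e-1)/2\rceil=\lfloor e/2\rfloor$. Its queries are therefore independent of every $b_k$ with $k>\lfloor e/2\rfloor$.

Likewise, the last stage has received information only from those $\Phi_j$ with $j+1\le\lfloor(e-1)/2\rfloor+1=\lceil e/2\rceil$. Its queries are independent of every $a_k$ with $k>\lceil e/2\rceil$.

If the protocol stops within $2m-1$ epochs, its output in the modified run is also independent of $b_m$. By a union bound, with probability at least $1-(N+1)m/M\ge1/2$, no query hits one of the keys just listed and the output misses $b_m$. On this event the modified run coincides with the real one, by induction on the evaluations. The real output then has $\|\nabla F\|>\varepsilon$.

### B.4 The Latency-Free Term

**Network III.** Only the last stage has weights, $\theta_n=sy$, and the earlier stages output $0$. Put $\delta=C_2\varepsilon/G$. A sample $\zeta=(\zeta^1,\dots,\zeta^m)$ has independent coordinates in $\{\pm d^{-1/2}\}$, with $\mathbb E\zeta^k=\delta b_k$. Let

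$$
f_n=\kappa s\Big(R(y)-\delta^{-1}\sum_k\chi_k(y)\langle\zeta^k,\phi(y_k)\rangle\Big).
$$

Then $F=\kappa s\,\Phi^\circ(y)$, so $\|\nabla F\|>\varepsilon$ unless $y_m$ hits $b_m$. By Lemma B.1 and (6), the sample gradient has norm at most $C\varepsilon(\sqrt m+1/\delta)\le G$. Its Lipschitz constant is at most $C\varepsilon/(\delta s)\le L$. The record does not depend on the weights, so this network belongs to both classes, and it has no cross-block Hessian.

Number the evaluations of the last stage in order, and count the output as a final one. Let $S_k$ be the number of the first evaluation in which $y_k$ hits $b_k$, with $S_k=\infty$ if there is none and $S_0=0$. Put $h=\lfloor1/(20\delta^2)\rfloor$ and

$$
E_k=\{S_k<\infty,\ S_k\le S_{k-1}+h\}.
$$

To bound $\mathbb P(E_k)$, condition on the protocol's randomness, on the other keys, and on the parts $\zeta^j$, $j\ne k$, of all samples. Before $S_k$, the answers depend on $b_k$ only through the parts $\zeta^k$. For $k>1$, an answer involves $\zeta^k$ only if its query hits $b_{k-1}$, because otherwise $\chi_k$ vanishes near the query. So on $E_k$, at most $h$ of these parts are used before $S_k$.

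Draw these parts when they are first needed, from an i.i.d. list $X_1,X_2,\dots$. Simulate the protocol with $u_k$ replaced by $1$, and stop at the first query whose answer would need $X_{h+1}$. This produces at most $N+1$ points that depend only on $X=(X_1,\dots,X_h)$. On $E_k$, one of them hits $b_k$.

If $X$ were uniform and independent of $b_k$, such a hit would have probability at most $(N+1)/M$. The density of the true law of $(b_k,X)$ with respect to that law has second moment $(1+\delta^2)^{hd}\le e^{d/20}$. By Cauchy–Schwarz,

$$
\mathbb P(E_k)\le\sqrt{(N+1)\,e^{d/20}/M}\le\sqrt{N+1}\;e^{-d/40}\le\frac1{2m}.
$$

With probability at least $1/2$, no $E_k$ occurs. In that case either $S_m=\infty$, and the output is not $\varepsilon$-stationary, or $S_m>mh$. A successful protocol must therefore allow the last stage at least $mh$ evaluations. This takes at least $mh/4\ge cGL\Delta/\varepsilon^3$ ticks, which completes the proof of Theorem 4.8. ∎
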